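# Regret Tail Lower Bounds for Optimal Bandit Algorithms When the Fan–Glynn Exponent Is Infinite

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan and Glynn bound the regret tail of every asymptotically optimal anytime bandit algorithm from below by a power law. For a broad family of reward classes, Panda and Agrawal give an upper bound with exponent $i-1$ on the probability that $\mathrm{KL}_{\inf}$-UCB pulls the $i$-th best arm more than $x$ times. They leave open the gap between the two bounds. This gap is widest when the Fan–Glynn exponent is infinite, so that the lower bound says nothing. We prove new lower bounds in this regime.

For rewards in $[0,1]$, the exponent is infinite exactly when some better arm has a minimum reward at or above the mean of arm $i$. Provided arm $i$ can exceed the minimum of each better arm, we determine the logarithm of the tail of $\mathrm{KL}_{\inf}$-UCB to first order. If the largest minimum is above the mean, the tail is exponential, at a rate that no algorithm with sublinear regret improves. If it equals the mean, the tail is subexponential, and no uniformly optimal algorithm improves it. For example, it is $\exp(-(c+o(1))x^{1/3}\log^{2/3}x)$ when the minimum is an atom. We then construct a convex class of unbounded rewards that satisfies the assumptions of Panda and Agrawal. On this class, every optimal algorithm has an instance with infinite Fan–Glynn exponent and tail at least $x^{-(i-1)-o(1)}$. Under their assumptions, the exponent $i-1$ therefore cannot be improved in general, and the Fan–Glynn bound can be unattainable.

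## 1 Introduction

In a stochastic multi-armed bandit, an algorithm repeatedly chooses one of $K$ arms and pays the gap to the best mean for each suboptimal choice. Lai and Robbins (1985) and Burnetas and Katehakis (1996) identified the smallest possible expected cost, and algorithms that attain it are called optimal. Their risk is described by the tail of $N_i(T)$, the number of pulls of the $i$-th best arm in $T$ rounds.

Fan and Glynn (2025) showed that every optimal algorithm satisfies $\mathbb P(N_i(T)>x)\ge x^{-C_i-o(1)}$, for an instance-dependent exponent $C_i\ge i-1$. Panda and Agrawal (2026) proved an upper bound with exponent $i-1$ for $\mathrm{KL}_{\inf}$-UCB on every reward class satisfying two concentration assumptions. They matched the exponent $C_i$ for discrimination-equivalent classes, where $C_i=i-1$, and for finite alphabets. They pose the remaining gap as an open direction.

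Their Example 4.3 exhibits a case with $C_i=\infty$. This also happens at very ordinary bounded instances, such as two arms that are uniform on $[1/2,1]$ and on $[0,1]$. The known lower bound is then vacuous, which leads to the following question.

> *When the Fan–Glynn exponent is infinite, how light can the regret tail of an optimal algorithm be?*

The answer ranges from exponential decay to no improvement at all over $x^{-(i-1)}$. Our contributions are as follows.

- **Matching bounds for bounded rewards** (Theorems 4.1 and 4.2). Let $b_i$ be the largest minimum reward among the better arms, and let $\mu_i$ and $r_i$ be the mean and the maximum reward of arm $i$. Then $C_i=\infty$ exactly when $b_i\ge\mu_i$. For $\mu_i\le b_i<r_i$, we find $\log\mathbb P(N_i(T)>x)$ to first order for $\mathrm{KL}_{\inf}$-UCB. The matching lower bound holds for all algorithms with sublinear regret if $b_i>\mu_i$, and for all uniformly optimal algorithms if $b_i=\mu_i$. Uniformity cannot be dropped (Proposition 4.5).

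- **A cube-root law** (Corollaries 4.3 and 4.4). For the two uniform arms above, the tail of $\mathrm{KL}_{\inf}$-UCB is
$$\exp\Big(-\big(\tfrac32+o(1)\big)\big(x\log^4x/3\big)^{1/3}\Big).$$
Other bounded instances give every stretching exponent in $[1/3,1)$. No bounded instance with distinct means gives a tail strictly between the polynomial scale and the scale $\exp(-x^{1/3}\log^{2/3}x)$.

- **The general gap cannot be closed by a better algorithm** (Theorem 5.1). We construct a convex class that satisfies both assumptions of Panda and Agrawal. On it, each optimal algorithm has an instance with $C_i=\infty$ and tail at least $x^{-(i-1)-o(1)}$, for all $i\ge2$ at once.

**Organization:** Section 2 gives the setup. Section 3 recalls $\mathrm{KL}_{\inf}$-UCB and establishes its uniform optimality. Section 4 treats bounded rewards, and Section 5 gives the counterexample. Proofs are in Appendix A, and Appendix B discusses earlier work.

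## 2 Preliminaries

### 2.1 Multi-arm Bandit Setup

An instance is a vector $\boldsymbol\nu\in\mathcal M^K$ of reward laws, with means $\mu_a=m(\nu_a)$ and best mean $\mu^*$. The $s$-th pull of arm $a$ returns $X_{a,s}\sim\nu_a$, and all rewards are independent. We write $\hat\nu_{a,n}$ and $\hat\mu_{a,n}$ for the empirical law and mean of the first $n$ rewards of arm $a$. Algorithms may randomize, and they are *anytime*: they do not know $T$. The regret is $R(T)=\sum_a(\mu^*-\mu_a)N_a(T)$. Put
$$\mathrm{KL}_{\inf}(\eta,u)=\inf\{\mathrm{KL}(\eta,\rho):\rho\in\mathcal M,\ m(\rho)\ge u\}.$$

**Definition 2.1.** An algorithm is *optimal* on $\mathcal M$ if $\mathbb EN_a(T)/\log T\to1/\mathrm{KL}_{\inf}(\nu_a,\mu^*)$ for every instance and every suboptimal arm $a$.

An optimal algorithm on the class $\mathcal L_{[0,1]}$ of all laws on $[0,1]$ is *uniformly optimal* if, for every $\bar\mu<1$, there are $\varepsilon_T\to0$ such that
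$$\mathbb EN_a(T)\le\frac{(1+\varepsilon_T)\log T}{\mathrm{KL}_{\inf}(\nu_a,\mu^*)}\tag{1}$$
for all $T\ge2$, all instances with $\mu^*\le\bar\mu$, and all suboptimal arms $a$.

For the classes used here, the Burnetas–Katehakis bound supplies the lower half of the limit. To prove optimality we therefore only bound $\mathbb EN_a(T)$ from above.

We study tails at instances with $\mu_1>\dots>\mu_K$. For $i\ge2$ and $\gamma\in(0,1)$, write
$$P_i(x,T)=\mathbb P(N_i(T)>x),\qquad \mathcal D_\gamma(T)=[\log^{1+\gamma}T,\,(1-\gamma)T].$$
In statements about $P_i$, the term $o(1)$ tends to zero as $T\to\infty$, **uniformly over $x\in\mathcal D_\gamma(T)$**, with the instance, the algorithm and $\gamma$ fixed.

The Fan–Glynn bound, in the form of Panda and Agrawal (2026, Theorem 4.1), says that every optimal algorithm has
$$P_i(x,T)\ge x^{-C_i-o(1)},\qquad C_i=\sum_{j<i}\ \inf_{\tilde\nu\in\mathcal M:\ m(\tilde\nu)<\mu_i}\frac{\mathrm{KL}(\tilde\nu,\nu_j)}{\mathrm{KL}_{\inf}(\tilde\nu,\mu_i)}.\tag{2}$$

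### 2.2 Distribution Classes

Panda and Agrawal consider classes in which the empirical laws $\hat\nu_n$ of every member $\nu$ satisfy two conditions.

**(A1)** For a function $g(n)=c_1\log(1+n)+c_2$ with $c_1,c_2>0$, and all $y>0$,
$$\mathbb P\big(\exists n:\ n\,\mathrm{KL}_{\inf}(\hat\nu_n,m(\nu))-g(n)\ge y\big)\le e^{-y}.$$

**(A2)** For each $u>m(\nu)$ there is $c>0$ such that, for all small $d>0$ and all $n$,
$$\mathbb P\big(\mathrm{KL}_{\inf}(\hat\nu_n,u)\le\mathrm{KL}_{\inf}(\nu,u)-d\big)\le e^{-cnd^2}.$$

As is necessary already for $\mathcal L_{[0,1]}$, (A2) is read at levels $u$ where $\mathrm{KL}_{\inf}(\nu,u)<\infty$.

Let $\mathcal L_{\le1}$ be the class of laws on $(-\infty,1]$ with finite mean. For $u<1$ and a reward $X$, put $Y_u=(1-X)/(1-u)$. We use the following duality of Honda and Takemura (2010, 2015).

**Lemma 2.2.** *Let $\mathcal M$ be $\mathcal L_{[0,1]}$ or $\mathcal L_{\le1}$, let $\eta\in\mathcal M$, and let $u<1$. Then*
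$$\mathrm{KL}_{\inf}(\eta,u)=\max_{0\le\lambda\le1}\mathbb E_\eta\log(1-\lambda+\lambda Y_u).$$
*If $m(\eta)<u$, this value is positive, and at a maximizer $\lambda^*$ the variable $\xi=\log(1-\lambda^*+\lambda^*Y_u)$ satisfies $\mathbb E_\eta e^{-\xi}\le1$.*

## 3 The $\mathrm{KL}_{\inf}$-UCB Algorithm and Its Uniform Optimality

The algorithm pulls each arm once. After $t\ge K$ rounds, it pulls an arm that maximizes
$$U_a(t)=\sup\{u:\ N_a(t)\,\mathrm{KL}_{\inf}(\hat\nu_{a,N_a(t)},u)\le f(t)\}.$$
On $\mathcal L_{[0,1]}$ we allow any *admissible* threshold: $f$ is positive and nondecreasing for $t\ge2$, and $f(t)\sim\log t$. This includes $\log t+\log\log t$, the threshold that Panda and Agrawal use for bounded rewards.

The *generalized* algorithm of Panda and Agrawal replaces $f(t)$ by $\log t+2\log\log t+g(N_a(t))$. We use it in Section 5.

**Proposition 3.1.** *Consider $\mathrm{KL}_{\inf}$-UCB on $\mathcal L_{[0,1]}$ with an admissible threshold.*

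*(a) Its expected regret is $o(T)$ at every instance.*

*(b) If $f(t)=\log t+4\log(1+\log t)$, it is uniformly optimal.*

*(c) For every $\bar\mu<1$ there are $\varepsilon_T\to0$ with the following property. For each $T\ge2$ and each instance with $\mu^*\le\bar\mu$, there is a stopping time $\tau\le T$ such that $\mathbb P(\tau<T)\le\varepsilon_T$ and (1) holds with $N_a(\tau)$ in place of $N_a(T)$.*

Every uniformly optimal algorithm has the property in (c), with $\tau=T$.

## 4 Regret Tail Characterization for Bounded Rewards

In this section $\mathcal M=\mathcal L_{[0,1]}$ and $i\ge2$ is fixed. Define
$$\ell_j=\min\operatorname{Supp}\nu_j,\qquad b_i=\max_{j<i}\ell_j,\qquad r_i=\max\operatorname{Supp}\nu_i .$$

If $\ell_j<\mu_i$, conditioning $\nu_j$ on $\{X<\mu_i\}$ makes the $j$-th term in (2) finite. If $\ell_j\ge\mu_i$, no law with mean below $\mu_i$ is absolutely continuous with respect to $\nu_j$. Hence **$C_i=\infty$ if and only if $b_i\ge\mu_i$.**

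Let $\sigma_i^2$ be the variance of $\nu_i$. Its Cramér function is
$$\Lambda_i^*(u)=\sup_{\theta\ge0}\{\theta u-\log\mathbb E_{\nu_i}e^{\theta X}\}.$$

We call the case $b_i=\mu_i$ *critical*. In this case put
$$S=\{j<i:\ell_j=\mu_i\},\qquad \delta_0=(\mu_{i-1}-\mu_i)/2 .$$
For $j\in S$ and $\mu_i<u\le\mu_i+\delta_0$, let $\kappa_j(u)$ be the unique root $\kappa>1$ of
$$\mathbb E_{\nu_j}\Big[\Big(\frac{1-X}{1-u}\Big)^{\kappa}\Big]=1 .$$
When $\sigma_i>0$, define
$$H(\delta)=\sum_{j\in S}\kappa_j(\mu_i+\delta),\qquad J_i(x)=\inf_{0<\delta\le\delta_0}\Big\{\frac{x\delta^2}{2\sigma_i^2}+H(\delta)\log x\Big\}.\tag{3}$$

The first term in $J_i$ is the cost for arm $i$ to average $\mu_i+\delta$ over $x$ pulls. The second is the cost of holding the indices of the arms in $S$ below that level for $x$ rounds. The bound (2) keeps $\delta=0$, where the second cost is infinite.

### 4.1 Regret Tail Lower Bound

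**Theorem 4.1.** *Suppose that $\mu_i\le b_i<r_i$.*

*(a) Every algorithm with expected regret $o(T)$ at every instance satisfies*
$$P_i(x,T)\ge\exp\big(-(\Lambda_i^*(b_i)+o(1))\,x\big).$$

*(b) If $b_i=\mu_i$, every uniformly optimal algorithm satisfies*
$$P_i(x,T)\ge\exp\big(-(1+o(1))\,J_i(x)\big).$$
*So does $\mathrm{KL}_{\inf}$-UCB with any admissible threshold.*

### 4.2 Regret Tail Upper Bound

**Theorem 4.2.** *Consider $\mathrm{KL}_{\inf}$-UCB with an admissible threshold.*

*(a) If $b_i>\mu_i$ and $I<\Lambda_i^*(b_i)$, then $P_i(x,T)\le e^{-Ix}$ on $\mathcal D_\gamma(T)$ for all large $T$.*

*(b) If $b_i=\mu_i$ and $\sigma_i>0$, then $P_i(x,T)\le\exp(-(1-o(1))J_i(x))$.*

*(c) If $b_i\ge\mu_i$, there is $c>0$ such that $P_i(x,T)\le\exp(-cx^{1/3}\log^{2/3}x)$ on $\mathcal D_\gamma(T)$ for all large $T$.*

The two theorems match whenever $\mu_i\le b_i<r_i$. In particular, if $\mu_i<b_i<r_i$, optimal expected regret costs nothing in the exponential rate of the tail.

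### 4.3 The Cube-Root Law

The critical rate depends on how much mass the arms in $S$ put near their minimum. Write $F_j(h)=\nu_j([\mu_i,\mu_i+h])$.

**Corollary 4.3.** *Let $b_i=\mu_i$ and $\sigma_i>0$. For $\mathrm{KL}_{\inf}$-UCB with an admissible threshold, $-\log P_i(x,T)=(1+o(1))J_i(x)$. As $x\to\infty$, $J_i$ behaves as follows.*

*(i) If $F_j(0)>0$ for all $j\in S$, put $A=(1-\mu_i)\sum_{j\in S}\log(1/F_j(0))$. Then*
$$J_i(x)\sim\tfrac32\big(A^2x\log^2x/\sigma_i^2\big)^{1/3}.$$

*(ii) If $F_j(h)=h^{\beta_j+o(1)}$ as $h\downarrow0$, with $\beta_j>0$ for all $j\in S$, put $A=(1-\mu_i)\sum_{j\in S}\beta_j$. Then*
$$J_i(x)\sim\tfrac32\big(A^2x\log^4x/(9\sigma_i^2)\big)^{1/3}.$$

*(iii) If $\log(1/F_j(h))=h^{-\rho+o(1)}$ as $h\downarrow0$, for some $\rho>0$ and all $j\in S$, then*
$$J_i(x)=x^{(1+\rho)/(3+\rho)+o(1)}.$$

The example in the introduction is case (ii), with $A=1/2$ and $\sigma_2^2=1/12$.

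Both theorems also hold for the class of laws on a finite alphabet in $[0,1]$ that contains $1$. Indeed, $\mathrm{KL}_{\inf}$ is unchanged (Appendix A.1), and our changes of measure never enlarge a support. Take the alphabet $\{0,\frac12,1\}$, with $\nu_1$ uniform on $\{\frac12,1\}$ and $\nu_2$ uniform on $\{0,1\}$. Here Theorem 5.1 of Panda and Agrawal returns the value $-\infty$, and case (i) gives the rate $\frac32\big((\log2)^2\,x\log^2x\big)^{1/3}$.

Combining (2) with Theorem 4.2(c) gives a dichotomy.

**Corollary 4.4.** *Let the threshold be admissible and such that $\mathrm{KL}_{\inf}$-UCB is optimal on $\mathcal L_{[0,1]}$. For each instance with distinct means and each $i\ge2$, there is a constant $c\in(0,\infty)$ such that one of the following holds on $\mathcal D_\gamma(T)$ for all large $T$:*
$$P_i(x,T)\ge x^{-c}\qquad\text{or}\qquad P_i(x,T)\le\exp(-cx^{1/3}\log^{2/3}x).$$

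At a critical instance with $\sigma_i>0$, Theorem 4.1(a) rules out exponential decay for every optimal algorithm, because $\Lambda_i^*(\mu_i)=0$. Without uniformity, this is the only restriction on the rate.

**Proposition 4.5.** *For every function $\varphi(x)=o(x)$, there is an optimal algorithm on $\mathcal L_{[0,1]}$ with the following property. Whenever $b_i=\mu_i$ and $\sigma_i>0$, it has $P_i(x,T)\le e^{-\varphi(x)}$ on $\mathcal D_\gamma(T)$ for all large $T$.*

## 5 A Convex Class on Which the Exponent $i-1$ Cannot Be Improved

For bounded rewards, an infinite exponent thus guarantees a tail lighter than every power. We now show that (A1) and (A2) give no such guarantee, whichever optimal algorithm is used. Define
$$\mathcal L_\star=\{\nu\in\mathcal L_{\le1}:\ \operatorname{Supp}\nu\text{ contains a nondegenerate interval, or }\nu\text{ has an atom at or below }m(\nu)\}.$$
This class contains every member of $\mathcal L_{\le1}$ that is discrete or has a continuous density.

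**Theorem 5.1.** *The class $\mathcal L_\star$ is convex and satisfies (A1) and (A2). Generalized $\mathrm{KL}_{\inf}$-UCB is optimal on it, and has $P_i(x,T)\le x^{-(i-1)+o(1)}$ at every instance with distinct means.*

*Let $\pi$ be any optimal algorithm on $\mathcal L_\star$, and let $1>\mu_1>\dots>\mu_K$. There is an instance in $\mathcal L_\star^K$ with these means at which the following hold for all $i\ge2$ and all $\gamma\in(0,1)$.*

*(a) The Fan–Glynn exponent is $C_i=\infty$.*

*(b) Under $\pi$, $P_i(x,T)\ge x^{-(i-1)-o(1)}$.*

*(c) Under another optimal algorithm, chosen for this instance, $P_i(x,T)\le e^{-cx}$ on $\mathcal D_\gamma(T)$ for some $c>0$ and all large $T$.*

So the exponent of Panda and Agrawal can be the best guarantee available even among instances that are as far as possible from discrimination equivalence. Part (c) shows that the instance must depend on the algorithm, and that no optimal algorithm has the lightest tail at every instance.

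*Proof Outline:* Let $Q_k$ be uniform on a unit interval near $-2^k$. An optimal algorithm eventually samples an arm with law $Q_k$ only about $\log t/(k\log2)$ times. We give each good arm a component of weight $2^{-k}k^{-2}$ that equals $Q_k$ except for a dense set of tiny holes. The holes make every divergence in the numerator of (2) infinite. We choose them so small that $\pi$ is unlikely to notice them before the component at scale $k+1$ takes over. Each good arm is then abandoned with probability at least $t^{-1-o(1)}$, at every large time $t$.

## 6 Conclusion, Limitations and Future Works

An infinite Fan–Glynn exponent is compatible with exponential tails, with stretched exponential tails, and with the tail $x^{-(i-1)}$. For bounded rewards with $\mu_i\le b_i<r_i$, we found the rate of $\mathrm{KL}_{\inf}$-UCB and lower bounds that match it. For general classes, we showed that (A1) and (A2) do not make the Fan–Glynn bound attainable.

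Three limitations remain. For $b_i\ge r_i$ we give only upper bounds. We do not treat moment-bounded classes. Finally, the counterexample uses rewards that are unbounded below and a class that is not closed. It would be useful to characterize the classes on which one algorithm attains (2) at every instance.

## References

- S. Agrawal, S. Juneja and W. M. Koolen (2021). Regret minimization in heavy-tailed bandits. *COLT*.
- S. Asmussen and H. Albrecher (2010). *Ruin Probabilities*, 2nd edition. World Scientific.
- A. N. Burnetas and M. N. Katehakis (1996). Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.* 17.
- O. Cappé, A. Garivier, O.-A. Maillard, R. Munos and G. Stoltz (2013). Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Ann. Statist.* 41.
- T. M. Cover (1991). Universal portfolios. *Math. Finance* 1.
- L. Fan and P. W. Glynn (2025). The fragility of optimized bandit algorithms. *Oper. Res.*; arXiv:2109.13595.
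- A. Garivier and O. Cappé (2011). The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*.
- A. Garivier, P. Ménard and G. Stoltz (2019). Explore first, exploit next: the true shape of regret in bandit problems. *Math. Oper. Res.* 44.
- P. Gupta, A. Sethi and S. Agrawal (2026). Reliable scale-free bandits via empirical likelihood. arXiv:2610.18055.
- J. Honda and A. Takemura (2010). An asymptotically optimal bandit algorithm for bounded support models. *COLT*.
- J. Honda and A. Takemura (2015). Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *JMLR* 16.
- E. Kaufmann, O. Cappé and A. Garivier (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17.
- T. L. Lai and H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6.
- S. Panda and S. Agrawal (2026). Regret tail characterization of optimal bandit algorithms with generic rewards. arXiv:2604.14876.
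- A. Ramdas (2026). Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875.
- A. Salomon and J.-Y. Audibert (2011). Robustness of anytime bandit policies. arXiv:1107.4506.
- D. Simchi-Levi, Z. Zheng and F. Zhu (2023). Regret distribution in stochastic bandits: optimal trade-off between expectation and tail risk. arXiv:2304.04341.

## A Appendix

Throughout, $q=\lfloor x\rfloor$. Note that $q\to\infty$ and $(\log T)/q\to0$, uniformly on $\mathcal D_\gamma(T)$.

### A.1 Proof of Lemma 2.2 and Basic Tools

Write $Z_\lambda=1-\lambda+\lambda Y_u$. If $m(\rho)\ge u$, then $\mathbb E_\rho Z_\lambda\le1$. The Donsker–Varadhan inequality therefore gives $\mathrm{KL}(\eta,\rho)\ge\mathbb E_\eta\log Z_\lambda$. If $m(\eta)\ge u$, both sides of the identity are zero.

Suppose $m(\eta)<u$. The concave objective has positive slope at $0$, so its maximum is positive and $\lambda^*>0$. Put $Z=Z_{\lambda^*}$. First-order optimality gives $\mathbb E_\eta[(Y_u-1)/Z]\ge0$, with equality if $\lambda^*<1$. Since $Z=1+\lambda^*(Y_u-1)$, it follows that $\mathbb E_\eta[1/Z]\le1$, again with equality if $\lambda^*<1$. In both cases $\mathbb E_\eta[Y_u/Z]=1$. Hence the law
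$$\rho=Z^{-1}\eta+(1-\mathbb E_\eta[1/Z])\,\delta_1$$
has mean $u$, and $\mathrm{KL}(\eta,\rho)=\mathbb E_\eta\log Z$. It is supported on $\operatorname{Supp}\eta\cup\{1\}$. $\square$

**Indices.** By the dual formula, $\mathrm{KL}_{\inf}(\eta,\cdot)$ is nondecreasing and left-continuous. So $U_a(t)\ge u$ exactly when $N_a(t)\,\mathrm{KL}_{\inf}(\hat\nu_{a,N_a(t)},u)$ is at most the threshold. For rewards in $[0,1]$ and $n=N_a(t)$, Pinsker's inequality gives
$$\hat\mu_{a,n}\le U_a(t)<\hat\mu_{a,n}+\sqrt{f(t)/n}.\tag{4}$$

**Counting pulls.** Let $U_*$ be the index of a fixed best arm. We will also use algorithms that maximize $\max\{U_a(t),B_a(N_a(t))\}$, where $B_a(n)$ depends on the first $n$ rewards of arm $a$. The original algorithm has $B_a=-\infty$. For any such algorithm and any suboptimal arm $a$,
$$N_a(T)\le1+\#\{K\le t<T:U_*(t)<\mu^*\}+V_T+\#\{n:B_a(n)\ge\mu^*\}.\tag{5}$$
Here $V_T$ counts the $n\ge1$ for which $n\,\mathrm{KL}_{\inf}(\hat\nu_{a,n},\mu^*)$ is at most the threshold at time $T$ with $n$ samples.

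If $\mu^*=1$, the second term vanishes. Also, $V_T$ then counts only initial rewards equal to $1$, so $\mathbb EV_T=O(1)$.

**Change of measure.** Let $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$ refer to another instance $\tilde{\boldsymbol\nu}$. For a bounded stopping time $\tau$ and an event $E$ determined by the first $\tau$ rounds, the chain rule and data processing give
$$\tilde{\mathbb P}(E)\log\frac1{\mathbb P(E)}\le\log2+\sum_a\tilde{\mathbb E}N_a(\tau)\,\mathrm{KL}(\tilde\nu_a,\nu_a).\tag{6}$$
See Kaufmann et al. (2016) and Garivier et al. (2019).

**Lemma A.1.** *Let $\nu\in\mathcal L_{[0,1]}$, $0\le u<1$ and $c\ge1$, and suppose that $\mathbb E_\nu Y_u^c\le1$. For $t\ge1$ and $y>1$,*
$$\mathbb P\big(\exists n\le t:\ n\,\mathrm{KL}_{\inf}(\hat\nu_n,u)\ge y\big)\le\Big(1+y\log\frac t{1-u}\Big)e^{-c(y-1)}.$$

*Proof.* Let $W_n(\lambda)$ be the product of $1-\lambda+\lambda Y_u$ over the first $n$ rewards. By convexity, $\mathbb E(1-\lambda+\lambda Y_u)^c\le1$. Thus $W_n(\lambda)^c$ is a nonnegative supermartingale.

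On the event in the lemma, $\log W_n(\lambda)\ge y$ for some $n\le t$ and some $\lambda\in[0,1]$. Since $\log W_n(\lambda)\le t\lambda/(1-u)$, we have $\lambda\ge(1-u)/t$.

Consider the grid of points $\frac{1-u}{t}(1-1/y)^{-k}$, $k\ge0$, that lie in $[0,1]$. It has at most $1+y\log\frac t{1-u}$ points, and one of them, $\lambda'$, lies in $[(1-1/y)\lambda,\lambda]$. The function $\log W_n$ is concave and vanishes at $0$, so $\log W_n(\lambda')\ge y-1$. Ville's inequality at each grid point and a union bound complete the proof. $\square$

### A.2 Proof of Proposition 3.1

The case $\mu^*=1$ was covered after (5). Let $\mu^*\le\bar\mu<1$, and put $L=\log\frac1{1-\bar\mu}$ and $D=\mathrm{KL}_{\inf}(\nu_a,\mu^*)$.

**Controlling $V_T$.** Take $\xi$ from Lemma 2.2 for $(\nu_a,\mu^*)$. Then $\mathbb E\xi=D$, $\mathbb Ee^{-\xi}\le1$ and $\xi\le L$. In particular, $D\le L$. Let
$$\psi(z)=e^{-z}-1+z=z^2\int_0^1(1-v)e^{-vz}\,dv .$$
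Then $\mathbb E\psi(\xi)\le D$. The integral form shows that $\psi(sz)\le s^2e^L\psi(z)$ for $0\le s\le1$ and $z\le L$. Consequently,
$$\mathbb Ee^{-s\xi}=1-sD+\mathbb E\psi(s\xi)\le e^{-sD'},\qquad D'=D(1-se^L).$$

Take $y=f(T)$ and $s=y^{-1/2}$, with $T$ large. The statistic $n\,\mathrm{KL}_{\inf}(\hat\nu_{a,n},\mu^*)$ dominates a sum of $n$ independent copies of $\xi$. Chernoff's bound gives
$$\mathbb EV_T\le\sum_{n\ge1}\min\{1,e^{s(y-nD')}\}\le\frac{y+1/s}{D'}=\frac{(1+o(1))\log T}{D}.$$
The $o(1)$ term depends only on $\bar\mu$ and $f$.

**Controlling underestimation.** Lemma A.1 with $c=1$ gives
$$\mathbb P(U_*(t)<\mu^*)\le e\,\big(1+f(t)(L+\log t)\big)\,e^{-f(t)}.$$
This is $t^{-1+o(1)}$, so (5) proves (a). For the threshold in (b), it is summable in $t$. Since $D\le L$, an additive $o(\log T)$ can be absorbed into (1). This proves (b).

For (c), apply Lemma A.1 with $t=2^{k+1}$ and $y=f(2^k)$. For large $k$, the probability that $U_*(t)<\mu^*$ for some $t\in[2^k,2^{k+1}]$ is at most $2^{-k/2}$, uniformly over the instances. Let $\tau$ be the minimum of $T$ and the first $t\ge\sqrt{\log T}$ with $U_*(t)<\mu^*$. Then $\mathbb P(\tau<T)\to0$ uniformly, and $N_a(\tau)\le2+\sqrt{\log T}+V_T$. $\square$

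### A.3 Properties of the Critical Rate

**Lemma A.2.** *Let $j\in S$, $0<\delta\le\delta_0$ and $u=\mu_i+\delta$. The root $\kappa=\kappa_j(u)$ exists, is unique, and is nonincreasing in $u$. The law $\tilde\nu_j=Y_u^\kappa\,\nu_j$ has mean below $u$, and*
$$2\delta_0^2\le\mathrm{KL}(\tilde\nu_j,\nu_j)\le\kappa\,\mathrm{KL}_{\inf}(\tilde\nu_j,u),\qquad\kappa\ge2\delta_0^3/\delta .$$

*Proof.* The function $\phi(c)=\mathbb E_{\nu_j}Y_u^c$ is convex. It satisfies $\phi(1)<1$ because $u<\mu_j$, and it tends to infinity because $\ell_j<u$. This gives existence and uniqueness. Monotonicity holds because $Y_u$ increases with $u$.

Next, $\mathbb E_{\tilde\nu_j}Y_u=\phi(\kappa+1)>1$, so $m(\tilde\nu_j)<u\le\mu_j-\delta_0$. Pinsker's inequality gives the first bound.

Finally, $\mathrm{KL}(\tilde\nu_j,\nu_j)=\kappa d$ with $d=\mathbb E_{\tilde\nu_j}\log Y_u$. Taking $\lambda=1$ in Lemma 2.2 gives $d\le\mathrm{KL}_{\inf}(\tilde\nu_j,u)$. Since $X\ge\mu_i$ and $1-u\ge\delta_0$, we also have $d\le\log\frac{1-\mu_i}{1-u}\le\delta/\delta_0$. The other two bounds follow. $\square$

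Thus $H(\delta)\ge2\delta_0^3/\delta$. Also, $\limsup J_i(x)/x\le\delta^2/(2\sigma_i^2)$ for each fixed $\delta$. Hence, for some $c>0$,
$$J_i(x)\ge c\,x^{1/3}\log^{2/3}x,\qquad J_i(x)=o(x).\tag{7}$$

We will use three standard facts about the Cramér function of a nondegenerate $\nu_i$. For $u\in[\mu_i,r_i)$, the exponential tilt of $\nu_i$ with mean $u$ has divergence $\Lambda_i^*(u)$ to $\nu_i$. The function $\Lambda_i^*$ is continuous on this interval. Finally, $\Lambda_i^*(\mu_i+\delta)\sim\delta^2/(2\sigma_i^2)$ as $\delta\downarrow0$.

### A.4 Proof of Theorem 4.1

Fix $\epsilon\in(0,\gamma)$ and put $t=\lceil(1+\epsilon)x\rceil$, so that $t\le T$. In both parts, arm $i$ is replaced by its exponential tilt with some mean $u>\mu_i$, and the arms $j>i$ are unchanged.

**Part (a).** Fix $u\in(b_i,r_i)$. For $j<i$, let $\tilde\nu_j$ be $\nu_j$ conditioned on $\{X<u\}$. These laws have finite divergence to the original ones, and arm $i$ is now the unique best arm. Hence $\tilde{\mathbb E}N_j(t)=o(t)$ for every $j\ne i$.

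By Markov's inequality, $E=\{N_i(t)>x\}$ has $\tilde{\mathbb P}(E)\to1$. Then (6) gives
$$-\log P_i(x,T)\le(1+o(1))\,t\,\Lambda_i^*(u)+o(t).$$
Let $\epsilon\downarrow0$ and $u\downarrow b_i$.

**Part (b).** We use only the property in Proposition 3.1(c), which both kinds of algorithm have. Choose $\delta=\delta_x$ attaining the infimum in (3) to within $1$, and put $u=\mu_i+\delta$. By (7), $\delta\to0$.

For $j\in S$, take $\tilde\nu_j$ from Lemma A.2. For the other $j<i$, condition $\nu_j$ on $\{X<\mu_i\}$. Arm $i$ is now the unique best arm, with mean at most $\bar\mu=\mu_i+\delta_0<1$. Let $\tau\le t$ be the stopping time for this instance and horizon $t$.

For $j\in S$, Lemma A.2 gives
$$\tilde{\mathbb E}N_j(\tau)\,\mathrm{KL}(\tilde\nu_j,\nu_j)\le(1+\varepsilon_t)\,\kappa_j(u)\log t .$$
Since the divergence is at least $2\delta_0^2$, it also gives $\tilde{\mathbb E}N_j(\tau)=O(J_i(x))=o(x)$.

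Every other arm $j\ne i$ has a fixed law with mean below $\mu_i$. By Pinsker's inequality, $\tilde{\mathbb E}N_j(\tau)=O(\log t)$ for these arms.

Let $E=\{N_i(\tau)>x\}$. Markov's inequality gives
$$\tilde{\mathbb P}(E^c)\le\varepsilon_t+\frac1{\epsilon x}\sum_{j\ne i}\tilde{\mathbb E}N_j(\tau)\to0 .$$
Now (6) and (7) yield
$$-\log P_i(x,T)\le(1+o(1))\Big[\frac{t\delta^2}{2\sigma_i^2}+H(\delta)\log t+O(\log t)\Big]\le(1+\epsilon+o(1))\,J_i(x).$$
Let $\epsilon\downarrow0$. $\square$

### A.5 Proof of Theorem 4.2

Put $w_t=\sqrt{f(t)/q}$, so that $w_T\to0$ uniformly. Suppose $N_i(T)>x$. Then there is $t\in[q,T]$ such that $N_i(t)=q$ and arm $i$ has the largest index. By (4),
$$\ell_j\le U_j(t)<\hat\mu_{i,q}+w_t\qquad\text{for all }j.\tag{8}$$

**Part (a).** By (8) and Chernoff's bound, $P_i(x,T)\le\exp(-q\,\Lambda_i^*(b_i-w_T))$. The claim follows because $\Lambda_i^*$ is lower semicontinuous.

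**Part (b).** Write $\sigma=\sigma_i$ and $G=(\hat\mu_{i,q}-\mu_i)_+$. Fix $\epsilon\in(0,1/3)$. Choose $\delta_1\in(0,\delta_0]$ so small that
$$\Lambda_i^*(\mu_i+h)\ge\frac{(1-\epsilon)h^2}{2\sigma^2}\quad(0\le h\le\delta_1),\qquad\epsilon H(\delta_1)\ge3+\frac1{\epsilon\sigma^2}.$$
Take $T$ so large that $w_T\le\delta_1/2$ and
$$(1-\epsilon)\log t+1\le f(t)\le2\log t\qquad\text{for all }t\ge q .$$
By Hoeffding's inequality, $\mathbb P(G\ge\delta_1/2)\le e^{-q\delta_1^2/2}$.

**Controlling the better arms.** Condition on a value $G<\delta_1/2$. The reward sequences of the arms in $S$ are independent of $G$ and of each other. By (8), there is $t\in[q,T]$ such that each $j\in S$ has some $n\le t$ with
$$n\,\mathrm{KL}_{\inf}(\hat\nu_{j,n},\mu_i+G+w_t)>f(t).$$
Apply Lemma A.1 to each such arm, with $c=\kappa_j(\mu_i+G+w_t)$. For large $q$, the product of the prefactors is at most $t$. Therefore
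$$\mathbb P(N_i(T)>x\mid G)\le\sum_{t=q}^Tt\,\exp\big(-(f(t)-1)\,H(G+w_t)\big).\tag{9}$$

**Combining the two costs.** Fix $t$, and put $\delta=G+w_t\le\delta_1$ and $\Gamma=qG^2/(2\sigma^2)$. The inequality $(\delta-w)^2\ge(1-\epsilon)\delta^2-w^2/\epsilon$ gives
$$\Gamma\ge(1-\epsilon)\frac{q\delta^2}{2\sigma^2}-\frac{\log t}{\epsilon\sigma^2}.$$
Since $H(\delta)\ge H(\delta_1)$ and $t\ge q$,
$$(f(t)-1)H(\delta)\ge(1-2\epsilon)H(\delta)\log q+\Big(3+\frac1{\epsilon\sigma^2}\Big)\log t .$$
Adding $1-2\epsilon$ times the first inequality to the second gives
$$(f(t)-1)H(\delta)+(1-2\epsilon)\Gamma\ge(1-3\epsilon)J_i(q)+3\log t .$$
Since $\sum_{t\ge q}t^{-2}\le1$, the right side of (9) is at most $\exp\big(-(1-3\epsilon)J_i(q)+(1-2\epsilon)\Gamma\big)$.

**Averaging over arm $i$.** Chernoff's bound gives $\mathbb P(\Gamma>v,\ G<\delta_1/2)\le e^{-(1-\epsilon)v}$ for $v>0$. Hence $\mathbb E[e^{(1-2\epsilon)\Gamma};\,G<\delta_1/2]\le1/\epsilon$. Altogether,
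$$P_i(x,T)\le\epsilon^{-1}e^{-(1-3\epsilon)J_i(q)}+e^{-q\delta_1^2/2}.$$
By (3), $J_i(q)/J_i(x)\to1$. By (7), the last term is negligible and $J_i(x)\to\infty$. Let $\epsilon\downarrow0$.

**Part (c).** If $b_i>\mu_i$, use (a), noting that $\Lambda_i^*(b_i)>0$. If $b_i=\mu_i$ and $\sigma_i>0$, use (b) and (7). If $b_i=\mu_i$ and $\sigma_i=0$, then $G=0$, and the proof of (b) applies with $\sigma_i$ replaced by $1$, also in (3). $\square$

### A.6 Proof of Corollary 4.3

The first claim combines Theorems 4.1(b) and 4.2(b). For the rates, let
$$M_j(c)=\mathbb E_{\nu_j}\Big[\Big(\frac{1-X}{1-\mu_i}\Big)^c\Big].$$
As $\delta\downarrow0$, we have $\kappa=\kappa_j(\mu_i+\delta)\to\infty$. The equation for the root becomes
$$-\log M_j(\kappa)=-\kappa\log\Big(1-\frac\delta{1-\mu_i}\Big)\sim\frac{\kappa\delta}{1-\mu_i}.$$
For small $h>0$,
$$F_j(h)\Big(1-\frac h{1-\mu_i}\Big)^c\le M_j(c)\le F_j(h)+e^{-ch}.\tag{10}$$

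In case (i), $M_j(c)\to F_j(0)\in(0,1)$. Hence $H(\delta)\sim A/\delta$.

In case (ii), take $h=1/c$ on the left of (10) and $h=(\log^2c)/c$ on the right. This gives $-\log M_j(c)\sim\beta_j\log c$. Hence $H(\delta)\sim A\log(1/\delta)/\delta$.

In case (iii), take $h=c^{-1/(1+\rho)}$ on both sides. This gives $-\log M_j(c)=c^{\rho/(1+\rho)+o(1)}$. Hence $H(\delta)=\delta^{-1-\rho+o(1)}$.

It remains to minimize in (3), where near-minimizers tend to $0$. For $B>0$,
$$\min_{\delta>0}\Big\{\frac{x\delta^2}{2\sigma^2}+\frac B\delta\Big\}=\frac32\Big(\frac{B^2x}{\sigma^2}\Big)^{1/3}.$$
Taking $B=A\log x$ proves (i). In case (ii), $J_i(x)=x^{1/3+o(1)}$, which forces near-minimizers to satisfy $\delta=x^{-1/3+o(1)}$. We may therefore take $B=\frac13A\log^2x$. In case (iii), the two terms balance at $\delta=x^{-1/(3+\rho)+o(1)}$. $\square$

### A.7 Proof of Proposition 4.5

Choose a nonincreasing sequence $\zeta(n)\to0$ so slowly that $\zeta(n)\ge1/\log(n+2)$ and $\varphi(x)=o(q\,\zeta(q)^2)$. Use the threshold of Proposition 3.1(b), together with
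$$B_a(n)=\min_{s\le n}X_{a,s}+\zeta(n).$$
Since $B_a(n)\le\hat\mu_{a,n}+\zeta(n)$, the last term of (5) has finite expectation by Hoeffding's inequality. The other terms are bounded as in Appendix A.2. So the algorithm is optimal.

Fix $j\in S$, and consider the time at which arm $i$ is pulled for the $(q+1)$-th time. If arm $j$ has at most $q$ samples, its modified index is at least $\mu_i+\zeta(q)$. If it has more, the same holds for large $q$ by (4), except on an event of probability at most $\sum_{n>q}e^{-2n\delta_0^2}$.

Outside this event, the modified index of arm $i$ is also at least $\mu_i+\zeta(q)$. For large $T$ we have $w_T\le\zeta(q)/2$. So either $\min_{s\le q}X_{i,s}\ge\mu_i$, or $\hat\mu_{i,q}\ge\mu_i+\zeta(q)/2$. The first event has probability exponentially small in $q$, because $\sigma_i>0$. The second has probability at most $e^{-q\zeta(q)^2/2}$. The sum of the three bounds is eventually below $e^{-\varphi(x)}$. $\square$

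### A.8 Proof of Theorem 5.1

**Properties of the class.** If the support of one of two laws contains an interval, so does the support of any proper mixture. If both laws have an atom at or below their mean, the smaller atom is at or below the mean of the mixture. Hence $\mathcal L_\star$ is convex.

Let $u<1$, and let $\rho\in\mathcal L_{\le1}$ have $m(\rho)\ge u$. The law $(1-\epsilon)\rho+\epsilon\,\mathrm{Unif}[u,1]$ belongs to $\mathcal L_\star$ and has mean above $u$. The divergence from any $\eta$ to it is at most $\mathrm{KL}(\eta,\rho)-\log(1-\epsilon)$. Also $\delta_1\in\mathcal L_\star$. Thus $\mathcal L_\star$ and $\mathcal L_{\le1}$ have the same $\mathrm{KL}_{\inf}$, and Lemma 2.2 applies.

For (A1), the case $\nu=\delta_1$ is trivial, so let $u=m(\nu)<1$. With $W_n$ as in the proof of Lemma A.1, $\int_0^1W_n(\lambda)\,d\lambda$ is a nonnegative martingale with mean one. Expand
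$$W_n(\lambda)=\sum_{k=0}^nc_k\binom nk\lambda^k(1-\lambda)^{n-k},\qquad c_k\ge0 .$$
Then $\max_\lambda W_n\le\sum_kc_k=(n+1)\int_0^1W_n$. Ville's inequality gives (A1) with $g(n)=\log(1+n)+1$.

For (A2), take $\xi$ from Lemma 2.2. Both $\mathbb Ee^{\xi}$ and $\mathbb Ee^{-\xi}$ are finite. The empirical $\mathrm{KL}_{\inf}$ dominates the sample mean of $\xi$, and $\mathbb E\xi=\mathrm{KL}_{\inf}(\nu,u)$. Chernoff's bound gives (A2).

**The generalized algorithm.** By (A1), the second term of (5) has expectation at most $\sum_{t\ge2}1/(t\log^2t)<\infty$. By (A2), $\mathbb EV_T\le(1+o(1))\log T/\mathrm{KL}_{\inf}(\nu_a,\mu^*)$ when $\mu^*<1$. So the algorithm is optimal, as in Panda and Agrawal (2026, Theorem 3.1).

Their tail argument also applies uniformly in $x$. Fix $u\in(\mu_i,\mu_{i-1})$, and consider the $(q+1)$-th pull of arm $i$. By (A2), the probability that this pull occurs by time $T$ with $U_i\ge u$ is at most $e^{-cq}$, for large $T$. If instead $U_i<u$, then every $j<i$ satisfies
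$$n\,\mathrm{KL}_{\inf}(\hat\nu_{j,n},\mu_j)-g(n)\ge\log q\quad\text{for some }n .$$
These $i-1$ events are independent, and each has probability at most $1/q$. Hence $P_i(x,T)\le q^{-(i-1)}+e^{-cq}$.

**Building blocks.** Put
$$Q_k=\mathrm{Unif}[-2^k-1,-2^k],\qquad\omega_k=2^{-k}k^{-2},\qquad D_k=k\log2-\log(1-\mu_K).$$
Choose $k_0\ge2$ such that
$$-2^{k_0}<\mu_K,\qquad D_{k_0}\ge1,\qquad\Big(1+\frac2{1-\mu_1}\Big)\sum_{k\ge k_0}k^{-2}<1 .$$
Taking $\lambda=1$ in Lemma 2.2 gives $\mathrm{KL}_{\inf}(Q_k,\mu_i)\ge D_k$ for every $i$. Also, $\log(1/\omega_k)/D_k\to1$.

For $j<K$, we will choose compact nowhere dense sets $A_{j,k}\subset[-2^k-1,-2^k]$ of positive Lebesgue measure $|A_{j,k}|$. Such sets exist with measure arbitrarily close to $1$. We then put
$$\nu_j=\sum_{k\ge k_0}\omega_k\,\mathrm{Unif}(A_{j,k})+\alpha_j\,\delta_1+\Big(1-\alpha_j-\sum_{k\ge k_0}\omega_k\Big)\delta_{\mu_j},\tag{11}$$
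where
$$\alpha_j=\frac1{1-\mu_j}\sum_{k\ge k_0}\omega_k\big(\mu_j-m(\mathrm{Unif}(A_{j,k}))\big).$$
We have $0<\alpha_j\le\frac2{1-\mu_1}\sum_{k\ge k_0}k^{-2}$, so the weight at $\mu_j$ is positive. The mean of $\nu_j$ is $\mu_j$. Thus $\nu_j\in\mathcal L_\star$.

**Choosing the holes.** Set $\nu_K=\delta_{\mu_K}$ and proceed downwards. Suppose that $\nu_i,\dots,\nu_K$ have been chosen, where $i\ge2$. For $k\ge k_0$, consider the instance
$$\boldsymbol\nu^{i,k}=(Q_k,\dots,Q_k,\nu_i,\dots,\nu_K).$$
Its unique best arm is $i$. Write $N_{<i}(t)=\sum_{j<i}N_j(t)$.

Since $\pi$ is optimal, there are integers $t_{i,k}\ge e^k$, strictly increasing in $k$, such that under $\boldsymbol\nu^{i,k}$ and for all $t\ge t_{i,k}$,
$$\tilde{\mathbb E}N_{<i}(t)\le\Big(1+\frac1k\Big)\frac{(i-1)\log t}{D_k},\qquad\tilde{\mathbb P}\big(N_i(t)<t-\sqrt t\big)\le\frac1{8k}.\tag{12}$$
The second bound follows from Markov's inequality and $\tilde{\mathbb E}[t-N_i(t)]=O(\log t)$.

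Now define $\nu_{i-1}$ by (11), with sets satisfying
$$1-|A_{i-1,k}|\le\frac1{16kK\log t_{l,k+1}}\qquad\text{for all }l\in\{i,\dots,K\}.\tag{13}$$
All the times in (13) have already been defined, so the construction is not circular.

**Part (a).** The support of $\nu_j$ is nowhere dense, and its only atoms are $\mu_j$ and $1$. If $\tilde\nu\in\mathcal L_\star$ and $\tilde\nu\ll\nu_j$, then the support of $\tilde\nu$ contains no interval. So $\tilde\nu$ has an atom at or below its mean, which forces $m(\tilde\nu)\ge\mu_j$. Hence every numerator in (2) is infinite, while the denominators are finite.

**Part (b).** Fix $i\ge2$ and a large $t$. Choose $k$ with $t_{i,k}\le t<t_{i,k+1}$, and put
$$s=\Big(1+\frac2k\Big)\frac{(i-1)\log t}{D_k}.$$
Let $E$ be the event on which all three of the following hold:

1. $N_{<i}(t)\le s$;
2. $N_i(t)\ge t-\sqrt t$;
3. for each $j<i$, every reward of arm $j$ observed by time $t$ lies in $A_{j,k}$.

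Work under $\boldsymbol\nu^{i,k}$. By (12) and Markov's inequality, the first condition holds with probability at least $1/(k+2)\ge1/(2k)$. The second fails with probability at most $1/(8k)$.

The probability that the third fails is at most the expected number of observed rewards outside the sets $A_{j,k}$. By (12), (13) and $D_k\ge1$, this is at most
$$\frac{\tilde{\mathbb E}N_{<i}(t)}{16kK\log t_{i,k+1}}\le\frac1{8k}.$$
Therefore $\tilde{\mathbb P}(E)\ge1/(4k)$.

On $A_{j,k}$, we have $\nu_j\ge\omega_kQ_k$ as measures. The arms $j\ge i$ and the decision rule are the same under both instances. Comparing the two laws of the history on $E$ gives
$$\mathbb P_{\boldsymbol\nu}\big(N_i(t)\ge t-\sqrt t\big)\ge\omega_k^{\,s}\,\tilde{\mathbb P}(E)\ge\frac{\omega_k^{\,s}}{4k}=t^{-(i-1)-o(1)}.$$
The last step uses $k\le\log t$, $k\to\infty$ and $\log(1/\omega_k)/D_k\to1$.

For $x\in\mathcal D_\gamma(T)$, take $t=\lceil(1+\gamma)x\rceil\le T$. For large $T$ we have $t-\sqrt t>x$, and $\log t/\log x\to1$. This proves (b).

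**Part (c).** Modify the generalized algorithm as follows. Put $B_1(n)=\mu_1$ if the first $n$ rewards of arm 1 lie in $\operatorname{Supp}\nu_1$ and no value outside $\{\mu_1,1\}$ has occurred twice. Otherwise put $B_1(n)=-\infty$. For all other arms, put $B_a=-\infty$.

Consider any instance $\boldsymbol\eta\in\mathcal L_\star^K$ in which arm 1 is suboptimal. The last term of (5) can be nonzero only if $m(\eta_1)<\mu^*\le\mu_1$. In that case, the definition of $\mathcal L_\star$ shows that $\eta_1$ either charges the complement of $\operatorname{Supp}\nu_1$ or has an atom below $\mu_1$. Either way, $B_1$ drops permanently to $-\infty$ after a number of samples with finite expectation. So the modified algorithm is optimal.

Under $\boldsymbol\nu$, almost surely $B_1(n)=\mu_1$ for all $n$. A $(q+1)$-th pull of an arm $i\ge2$ by time $T$ then requires
$$q\,\mathrm{KL}_{\inf}(\hat\nu_{i,q},\mu_1)\le\log T+2\log\log T+g(q)=o(q).$$
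By (A2), this has probability at most $e^{-cq}$ for large $T$. $\square$

## B Relevant Literature

The algorithm studied here is due to Cappé et al. (2013) for bounded rewards. Agrawal et al. (2021) proved its optimality for that class and extended it to heavy tails. The dual formula and the semi-bounded model come from Honda and Takemura (2010, 2015).

The closest works are Fan and Glynn (2025) and Panda and Agrawal (2026). Our lower bounds build on their change of measure, which alters only the better arms. Theorem 4.1 also alters arm $i$, and in the critical case the alternative instance varies with $x$.

Earlier, Salomon and Audibert (2011) showed that anytime algorithms generally cannot concentrate their regret at the logarithmic scale. They identified singularity between reward laws as one way around this obstruction, and obtained bounds lighter than every power for finite models. Simchi-Levi et al. (2023) and Gupta et al. (2026) obtain superpolynomial tails by accepting superlogarithmic expected regret. The light tails in Section 4 come from the instance, and they hold at the optimal expected regret.

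Ramdas (2026) uses laws that omit a small set to limit testing rates. He also uses a Baire category argument to construct a class on which the Burnetas–Katehakis constant is unattainable. Section 5 exploits the same inability of finite samples to detect small changes in total variation. In our class that constant is attained, and the obstruction concerns the tail.

Several tools are classical. The root $\kappa_j$ and the tilt in Lemma A.2 are the adjustment coefficient and the conjugate law of ruin theory (Asmussen and Albrecher, 2010). The grid in Lemma A.1 is a variant of the peeling argument of Garivier and Cappé (2011). The mixture used to verify (A1) is the universal portfolio of Cover (1991), applied to $\mathrm{KL}_{\inf}$ as in Agrawal et al. (2021).
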